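\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newcommand{\QC}{\mathfrak{Q}}
\newcommand{\h}{\mathcal{H}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\GG}{\mathbf{G}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\MM}{\mathbf{M}}
\newcommand{\id}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\goal}{\texttt{goal}}

\title{One Third Quantum: Meeting a Time Window\\
with Quantum Continuous-Time Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

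\begin{abstract}
\noindent A quantum continuous-time Markov chain (quantum CTMC) couples $n$
classical states to a quantum system of dimension $d$, and has size $N=nd$.
In this paper, we ask how much of that size must be quantum to satisfy a basic
formula of continuous stochastic logic: with a fixed probability, a goal is
first reached in the time window $(1-\delta,1+\delta]$. The least possible size
is of order $1/\delta$. We show that it is already attained with $d$ of order
$\delta^{-1/3}$, that is, with one qubit for every two classical bits. The
fraction is optimal: whatever its transition graph and rates, a model of size
$\delta^{-1+o(1)}$ needs $d\ge\delta^{-1/3+o(1)}$. We also show that a model
with $d=\delta^{-o(1)}$ needs $\delta^{-2+o(1)}$ states, as a classical chain
does. The lower bounds rest on an entropy inequality for dependent sequences,
which we derive from the Brascamp--Lieb inequality.

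\medskip\noindent\emph{Key words and phrases:} continuous stochastic logic,
succinctness, quantum computing, entropy inequalities.
\end{abstract}

\section{Introduction}\label{S1}
Quantum devices work under classical control, and the two kinds of memory in such
a system come at very different prices. A control bit is cheap, while a coherent
qubit is not. The quantum continuous-time Markov chain (quantum CTMC) of Xu, Mei,
Guan, Deng and Yu~\cite{XMG+25} keeps the two apart. It has $n$ classical states,
which are never in superposition, and a quantum subsystem of dimension $d$. Those
authors interpret continuous stochastic logic (CSL) over the classical paths,
prove that model checking is decidable, and measure the model by the single
number $N=nd$.

We ask what a CSL formula forces on the two factors of $N$. Consider a watchdog
that has to fire after one unit of time, neither early nor late:
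\begin{equation}\label{eq:chi}
\chi_\delta\ \equiv\
\mathcal{P}_{>p}\big(\neg\goal\ \mathrm{U}^{(1-\delta,1+\delta]}\ \goal\big).
\end{equation}
The threshold $p\in(0,1)$ is fixed and the tolerance $\delta$ is small. A
classical chain satisfies $\chi_\delta$ with about $\delta^{-2}$ states. A fully
quantum clock does so with dimension about $\delta^{-1}$, and nothing smaller is
possible~\cite{WSP+18,YaR20}. \emph{How much of a model of this optimal size has
to be quantum?}

One might expect almost all of it, since every classical transition occurs at a
random time. The answer is one third, when memory is counted in bits and qubits.
Write $\Lambda=\log(1/\delta)$, and let $C$ denote constants depending only on
$p$. For every $d$, we construct a model of $\chi_\delta$ with
\[
N\le C\max\{d,\ \delta^{-1},\ \delta^{-2}d^{-3}\},
\]
which is optimal up to a constant factor for $\delta^{-1/3}\le d\le\delta^{-1}$.
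Conversely, we prove that every model of $\chi_\delta$ obeys
\[
\log d\ \ge\ \tfrac13\Lambda-C\sqrt{\Lambda\log(2+N\delta)}.
\]
A second lower bound shows that $o(\Lambda)$ qubits leave the classical exponent
$2$ unchanged. We do not determine the exact exponent between these two regimes.

In the construction, the quantum subsystem remembers how far the classical one
is ahead of or behind schedule. Each transition gives its frequency a random kick
of constant size. A smooth \textbf{frequency cutoff} therefore lets dimension $d$
serve about $d^2$ transitions, which gives $\delta\approx1/(nd)\approx d^{-3}$.
For the converse, we observe the path by \textbf{random sampling}. In a model of
nearly optimal size, the past and the future of the path share little information
other than the time itself. An \textbf{entropy inequality} then shows that the
timing errors of the samples average out. If $d$ were too small, the samples
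would predict the firing time more sharply than a model of size $N$ allows.

\subsection{Related Work}
\paragraph{Timing in classical CTMC}
CSL was introduced by Aziz \textit{et al.}~\cite{ASS+96}. Call $(\E T)^2/
\mathrm{Var}\,T$ the precision of a random time $T$. Aldous and
Shepp~\cite{AlS87} proved that the absorption time of a chain with $n$ transient
states has precision at most $n$, with equality for the Erlang chain. Their
theorem concerns the variance, whereas $\chi_\delta$ leaves a constant part of
the distribution unconstrained.

\paragraph{Quantum clocks}
Woods \textit{et al.}~\cite{WSP+18} constructed clocks of dimension $d$ whose
first tick has precision $d^{2-o(1)}$. Yang and Renner~\cite{YaR20} proved the
upper bound $O(d^2)$ by bounding the information that the clock holds about
time. These are the closest results to ours. Placing $n$ such clocks in series
gives precision about $nd^2$, and hence size about $\delta^{-2}/d$, which is
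optimal only when nearly all the memory is quantum. The upper bound depends on
the total dimension alone, so it cannot separate $n$ from $d$. More recently,
Miller and Erker~\cite{MiE26} studied clockworks with a classical feedback unit,
Olamaei \textit{et al.}~\cite{OMB+26} studied least variable counters in discrete
time, and Meier \textit{et al.}~\cite{MMB+26} showed that correlated ticks of a
long spin chain can correct each other. We know of no earlier result that
determines the quantum share of an optimal model.

\paragraph{Laser coherence and entropy inequalities}
Baker \textit{et al.}~\cite{BSB+20} bounded the coherence of a laser by the fourth
power of its photon number. They compare a phase estimate made from the emitted
beam with the resolution of the cavity, assuming that the beam is close to ideal.
Our main lower bound uses the same kind of comparison. We have no such assumption
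on the path, and must derive the independence we need from the size of the
model. Entropy power inequalities for dependent variables appear
in~\cite{Joh04,ArC22,MMR25}. The one needed here is controlled by the mutual
information between the past and the future of a sequence.

\paragraph{Contribution}
For a fixed threshold $p$, our results are as follows.
\begin{enumerate}
\item Size $O(1/\delta)$ is attained with $d=O(\delta^{-1/3})$, by a chain whose
classical states form a line (Theorem~\ref{thm:upper}).
\item The exponent $1/3$ is optimal among all quantum CTMCs, including those with
cycles and arbitrarily large rates (Theorem~\ref{thm:third}).
\item A polynomial saving over the classical size requires $d$ to be polynomial
in $1/\delta$ (Theorem~\ref{thm:few}).
\end{enumerate}

\paragraph{Organization}
Section~\ref{S2} reviews the model and the information theory that we use.
Section~\ref{S3} constructs the small models, and Section~\ref{S4} proves the
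lower bounds. We close with two open questions in Section~\ref{S5}.

\section{Preliminaries}\label{S2}
Logarithms are natural. Throughout, $0<\delta<1/4$, $\Lambda=\log(1/\delta)$ and
$\J=(1-\delta,1+\delta]$. The constant $C$ may change from line to line and
depends at most on $p$; the constant $C_q$ may also depend on $q$. We fix a real
function $\eta\in C^\infty(\R)$ supported in $[0,1]$ with $\|\eta\|=1$. Norms of
functions are $L^2$ norms unless marked otherwise.

\subsection{Quantum Continuous-Time Markov Chain}
\begin{defi}[\cite{XMG+25}]
A \emph{quantum CTMC} $\QC$ over a Hilbert space $\h$ of dimension $d$ consists of
\begin{itemize}
\item a set $S$ of $n$ classical states, some of which are labelled $\goal$;
\item a Hermitian operator $\HH_s$ on $\h$ for each $s\in S$;
\item finitely many transitions $j$ between distinct states, each carrying a
linear operator $\LL_j$ on $\h$;
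\item initial positive operators $\rho_s$ on $\h$ with $\sum_s\tr(\rho_s)=1$.
\end{itemize}
Its \emph{size} is $N=nd$.
\end{defi}
Put $\GG_s=-\imath\HH_s-\frac12\sum_j\LL_j^\dag\LL_j$, summing over the
transitions that leave $s$. Consider a path that starts in $s_0$, takes the
transitions $j_1,\dots,j_k$ to $s_1,\dots,s_k$ after sojourn times
$\tau_1,\dots,\tau_k$, and then stays in $s_k$ for time at least $\tau$. Its
probability density is
\begin{equation}\label{eq:path}
\tr(\mathbf{A}\rho_{s_0}\mathbf{A}^\dag),\qquad
\mathbf{A}=\e^{\GG_{s_k}\tau}\,\LL_{j_k}\e^{\GG_{s_{k-1}}\tau_k}\cdots
\LL_{j_1}\e^{\GG_{s_0}\tau_1}.
\end{equation}
Integrating over intervals gives the cylinder probabilities of~\cite{XMG+25}.
Classical CTMCs are the case $d=1$.

We write $\omega(t)$ for the state of the random path at time $t$, and $T$ for
the first time at which it is in a $\goal$ state. Then
$\QC\models\chi_\delta$ means $\Pr(T\in\J)>p$.

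\begin{exa}\label{ex1}
The Erlang watchdog passes through $m$ states in turn, leaving each at rate $m$,
and then enters the goal. Here $\E T=1$ and $\mathrm{Var}\,T=1/m$. By Chebyshev's
inequality it satisfies $\chi_\delta$ once $m>\delta^{-2}/(1-p)$. For
$\delta=2^{-3q}$ it uses $6q+O(1)$ bits. \qed
\end{exa}

\subsection{Information Theory}
We write $H$, $h$ and $I$ for discrete entropy, differential entropy and mutual
information. Let $a$ and $b$ be (conditional) densities of mass at most one. The
following facts are consequences of the nonnegativity of relative entropy.
\begin{itemize}
\item[(I1)] $h(Z\mid Y)\le\log\E[1/a(Z\mid Y)]$, and likewise for $H$.
\item[(I2)] If $(Z,Y)$ has density at most $M\,a(Y)$, then $h(Z\mid Y)\ge-\log M$.
\item[(I3)] If $(Z,Y)$ has density at most $M\,a(Z)\,b(Y)$, then
$I(Z;Y)\le\log M$. If $(Z,s,Y)$ has density at most $M\,a(Z,s)\,b(Y\mid s)$, then
$I(Z;Y\mid s)\le\log M$.
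\end{itemize}
We also use the entropic form of the Brascamp--Lieb inequality.
\begin{thm}[Lieb~\cite{Lie90}, Carlen and Cordero-Erausquin~\cite{CaC09}]
\label{thm:BL}
Let $B_j$ be finitely many surjective linear maps from $\R^K$ to Euclidean
spaces, and let $c_j>0$. The supremum of $h(Z)-\sum_jc_jh(B_jZ)$ over random
vectors with finite second moments and finite entropies equals its supremum over
centred nondegenerate Gaussian vectors.
\end{thm}

\section{Constructing Punctual Quantum CTMCs}\label{S3}
We first design the joint amplitude of the sojourn times, and recover the chain
afterwards. The recovery is a continuous-time version of the sequential
generation of matrix product states~\cite{SSV+05}. A \emph{line} is a quantum
CTMC that starts in state $1$ and has one transition $k\to k+1$ for each
$1\le k\le m$, where $m+1$ is the only goal state.

\begin{lem}\label{lem:realize}
Let $W$ be a complex vector space of dimension at most $d$, and let $\GG$ be an
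operator on $W$ whose eigenvalues have negative real parts. Let
$\MM_1,\dots,\MM_{m-1}\colon W\to W$ and $\MM_m\colon W\to\mathbb{C}$ be linear,
and let $\psi\in W$. If
\begin{equation}\label{eq:form}
\Psi(\tau)=\MM_m\e^{\GG\tau_m}\cdots\MM_1\e^{\GG\tau_1}\psi
\qquad(\tau\in[0,\infty)^m)
\end{equation}
is not identically zero, then $|\Psi|^2/\|\Psi\|^2$ is the joint density of the
sojourn times of a line with quantum dimension $d$.
\end{lem}
\begin{proof}
Let $\|\cdot\|_{(m+1)}$ be the modulus on $\mathbb{C}$, and define seminorms on
$W$ backwards by
\[
\|g\|_{(k)}^2=\int_0^\infty\|\MM_k\e^{\GG\tau}g\|_{(k+1)}^2\,d\tau .
\]
The null space of $\|\cdot\|_{(k)}$ is invariant under $\GG$, and $\MM_k$ maps it
into the next null space. So $\GG$ and $\MM_k$ induce operators $\GG_k$ and
$\LL_k$ on the quotient Hilbert spaces. Differentiating
$\|\e^{\GG t}g\|_{(k)}^2$ at $t=0$ gives $\GG_k+\GG_k^\dag=-\LL_k^\dag\LL_k$.
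Hence $\HH_k=\imath(\GG_k+\frac12\LL_k^\dag\LL_k)$ is Hermitian. Embed each
quotient isometrically in $\h$, extend $\HH_k$ and $\LL_k$ by zero, and start from
$\psi/\|\psi\|_{(1)}$. Since $\|\psi\|_{(1)}=\|\Psi\|$, the claim follows from
Eq.~\eqref{eq:path}.
\end{proof}

The next lemma keeps the timing error at $O(1/D)$ over $D^2$ transitions.

\begin{lem}\label{lem:block}
Let $D$ be a sufficiently large power of two, and let $1\le m\le D^2$. There is a
nonzero $\Psi$ of the form~\eqref{eq:form}, with $\dim W\le CD$, such that
$T=\sum_k\tau_k$ satisfies $\E(T-2m)^2\le C/D^2$ under $|\Psi|^2/\|\Psi\|^2$.
\end{lem}
\begin{proof}
\emph{Step 1: an ideal amplitude.}
Put $\eta_D(y)=\sqrt D\,\eta(Dy)$ and $y_k=\sum_{i\ge k}(\tau_i-2)$. Define the
unit vector
\[
\Psi_0(\tau)=\eta_D(y_1)\,\eta(y_2)\cdots\eta(y_m)\ \in L^2(\R^m).
\]
As $T-2m=y_1$, we have $\|(T-2m)\Psi_0\|\le1/D$. Let $\xi_k$ be the frequency dual
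to $\tau_k$, and put $\xi_0=0$. Then
$\sum_k\xi_k(\tau_k-2)=\sum_k(\xi_k-\xi_{k-1})y_k$. Under the density
$|\widehat\Psi_0|^2$, the increments $\xi_k-\xi_{k-1}$ are therefore independent.
The first has density $|\widehat\eta_D|^2$, and the others have density
$|\widehat\eta|^2$. They are symmetric and have all moments.

\emph{Step 2: cutting off the frequencies.}
We arrange the indices in a dyadic tree. The index $k=1$ has level $0$ and parent
$k'=0$. An index $k\ge2$ has level $j\ge1$ if $k-1$ is an odd multiple of
$D^22^{-j}$. Its parent is $k'=k-D^22^{-j}$, which has a smaller level. There are
at most $2^j$ indices of level $j$, and $2^j\le D^2$. The moment bound for sums
of independent centred variables gives
$\E|\xi_k-\xi_{k'}|^{16}\le C(D^22^{-j})^8$ at level $j$.

For a positive integer $A$, put $g_j=AD2^{-j/4}\ge\sqrt D$, $b_0=0$ and
$b_{j+1}=b_j+2g_j$. All $b_j$ are at most $B=13AD$. At level $j$, the event
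$\mathcal{E}_k=\{|\xi_k-\xi_{k'}|>g_j\}$ has probability at most
$CA^{-16}2^{-4j}$. Fix an absolute constant $A$ so large that these
probabilities sum to at most $1/2$.

Take a smooth $u\colon\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on
$[2,\infty)$. For $k$ of level $j$, put $u_k(\xi)=u((|\xi|-b_j)/g_j)$. Define
$\Psi_1$ by
\[
\widehat\Psi_1=U\widehat\Psi_0,\qquad U=\prod_ku_k(\xi_k).
\]
If $k'=0$ or $u_{k'}(\xi_{k'})\ne0$, then $|\xi_{k'}|\le b_j$. If in addition
$\mathcal{E}_k$ fails, then $u_k(\xi_k)=1$ and $u_k'(\xi_k)=0$. This has two
consequences. First, $U=1$ when no $\mathcal{E}_k$ occurs, so
$\|\Psi_1\|^2\ge1/2$. Second, $|\partial_kU|\le Cg_j^{-1}1_{\mathcal{E}_k}$. Since
$T$ acts on Fourier transforms as $\imath\sum_k\partial_k$, we get
\begin{equation}\label{eq:sharp}
\|(T-2m)\Psi_1\|\le\frac1D+C\sum_j2^jg_j^{-1}2^{-2j}\le\frac CD .
\end{equation}

We next write $\Psi_1$ as a product of stages. For $\varphi\in L^2[0,1]$, let
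$R_k\varphi\in L^2(\R)$ result from applying the Fourier multiplier $u_k$ to
$\varphi(\cdot-2)$. Let $(Vf)(\tau,y)=f(\tau+y)\eta(y)$. Each $R_k$ is a
contraction. The map $V$ is an isometry from $L^2(\R)$ to $L^2(\R\times[0,1])$,
and it turns a Fourier multiplier on $f$ into the same multiplier in $\tau$. Hence
\begin{equation}\label{eq:stages}
\Psi_1=R_m(VR_{m-1})\cdots(VR_1)\eta_D,
\end{equation}
where each stage acts on the last variable.

\emph{Step 3: a finite-dimensional space.}
Put $\kappa=\log D$. Let $W\subset L^2(\R)$ be spanned by the functions
$1_{z\ge0}\,\e^{(\imath\nu-\kappa)z}$ with $\nu\in\mathbb{Z}$ and $|\nu|\le2B$.
Let $\Pi$ be the orthogonal projector onto $W$. We claim that
$f=R_k\varphi$ with $\|\varphi\|=1$ satisfies
\begin{equation}\label{eq:approx}
\|1_{\R\setminus[1,4]}f\|\le CD^{-6},\qquad\|f-\Pi f\|\le CD^{-6}.
\end{equation}
The multiplier $u_k$ is supported in $[-B,B]$, and $|u_k^{(q)}|\le C_qD^{-q/2}$.
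Its convolution kernel is thus bounded by $C_qD^{1-q/2}|z|^{-q}$. Since
$\varphi(\cdot-2)$ is supported in $[2,3]$, Young's inequality with $q=14$ gives
the first bound.

For the second we use a damped Fourier series, as in numerical Laplace
inversion~\cite{DuA68}. Fix a smooth $\zeta\colon\R\to[0,1]$, supported in
$(0,2\pi)$ and equal to $1$ on $[1,4]$. Let $F$ be the $2\pi$-periodic extension
of $\e^{\kappa z}\zeta(z)f(z)$. The Fourier transform of $\e^{\kappa z}\zeta(z)$
is bounded by $C_qD^7|\xi|^{-q}$. The transform $\widehat f$ is supported in
$[-B,B]$ and has $L^1$ norm at most $\sqrt{2B}$. So for $|\nu|>2B$, the $\nu$th
Fourier coefficient of $F$ is at most $C_qD^8|\nu|^{-q}$ in modulus. With $q=15$,
the partial sum $F_B$ over $|\nu|\le2B$ is within $CD^{-6}$ of $F$ in
$L^2[0,2\pi]$. It follows that $1_{z\ge0}\,\e^{-\kappa z}F_B\in W$ is within
$CD^{-6}$ of
\[
1_{z\ge0}\,\e^{-\kappa z}F(z)=\sum_{l\ge0}D^{-2\pi l}(\zeta f)(z-2\pi l).
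\]
This in turn is within $CD^{-6}$ of $f$, which proves~\eqref{eq:approx}.

Let $P$ be multiplication by $1_{\tau\ge0}$, and set
\[
\Psi=\Pi R_m(PV\Pi R_{m-1})\cdots(PV\Pi R_1)\eta_D .
\]
This has the form~\eqref{eq:form}. Indeed, take $\GG$ to be differentiation on
$W$, $\psi=\Pi R_1\eta_D$, $\MM_kg=\Pi R_{k+1}(\eta g)$ for $k<m$, and
$\MM_mg=g(0)$. Since $\|(1-P)Vf\|\le\|1_{z<1}f\|$, Eq.~\eqref{eq:approx} shows
that each stage is within $CD^{-6}$, in operator norm, of the corresponding stage
of~\eqref{eq:stages}. All stages are contractions. Therefore
$\|\Psi-\Psi_1\|\le CmD^{-6}\le CD^{-4}$, and $\|\Psi\|\ge1/2$ for large $D$.

\emph{Step 4: the second moment.}
Write $\tau_k=r_k+2\pi l_k$ with $r_k\in[0,2\pi)$ and $l_k\in\mathbb{N}$. Adding
$2\pi$ to any $\tau_k$ multiplies $|\Psi|^2$ by $D^{-4\pi}$. So the $l_k$ are
independent geometric variables with that ratio, and
$\E(\sum_kl_k)^2\le Cm^2D^{-4\pi}\le C/D^2$. The vector $r$ has density
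proportional to $|\Psi|^2$ on $[0,2\pi)^m$. This box carries mass
$(1-D^{-4\pi})^m\|\Psi\|^2\ge1/8$, and $|T-2m|\le5m$ on it. By~\eqref{eq:sharp},
\[
\E\Big(\sum_kr_k-2m\Big)^2\le8\Big(\frac CD+5m\cdot CD^{-4}\Big)^2\le\frac C{D^2}.
\]
Combining the two bounds completes the proof.
\end{proof}

\begin{thm}\label{thm:upper}
For every $\delta$ and $d$, there is a line of quantum dimension $d$ that
satisfies $\chi_\delta$ and has size
$N\le C\max\{d,\ \delta^{-1},\ \delta^{-2}d^{-3}\}$.
\end{thm}
\begin{proof}
If $d$ is below a constant, use Example~\ref{ex1} and leave the quantum subsystem
idle. Otherwise choose $D\ge d/C$ for which Lemma~\ref{lem:block} gives
$\dim W\le d$. Given $n_0\ge1$, put $m=\min\{n_0,D^2\}$, and take the product of
$b=\lfloor n_0/m\rfloor$ copies of $\Psi$ in separate variables. The product again
has the form~\eqref{eq:form}, with the rank-one map $\psi\MM_m$ between copies.
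Lemma~\ref{lem:realize} gives a line with at most $n_0+1$ states, for which
$\E T\ge bm$ and $\mathrm{Var}\,T\le Cb/D^2$. After rescaling time so that
$\E T=1$, we have
\[
\mathrm{Var}\,T\le\frac C{n_0mD^2}
\le C\max\Big\{\frac1{n_0^2d^2},\ \frac1{n_0d^4}\Big\}.
\]
This is below $(1-p)\delta^2$ for some
$n_0\le C\max\{1,\delta^{-1}d^{-1},\delta^{-2}d^{-4}\}$. Chebyshev's inequality
finishes the proof.
\end{proof}

The threshold in $\chi_\delta$ is strict, and $\Pr(T\in\J)$ is continuous in the
operators. So all entries can be taken in $\mathbb{Q}(\imath)$, and the line is a
valid input to the model checker of~\cite{XMG+25}.

\begin{exa}\label{ex2}
For $\delta=2^{-3q}$, the watchdog of Example~\ref{ex1} can be built from $q$
qubits and $2q+O(1)$ classical bits. Each sojourn time in $\Psi_0$ fluctuates by a
constant fraction of its mean, but these fluctuations cancel in the sum. \qed
\end{exa}

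\section{Bounding the Quantum Subsystem}\label{S4}
We now consider an arbitrary quantum CTMC. Two lemmas prepare both lower bounds.

\subsection{Past and Future}
Let $t=(t_1,\dots,t_K)$ be nondecreasing times and let $x\in S^K$. Let $w(t,x)$ be
the probability that $\omega(t_k)=x_k$ for all $k$. For $y>t_K$, let $f(t,x,y)$ be
the density of $T$ at $y$ jointly with this event. Let $f_s$ be the same function
for the chain started in $s$ with the unnormalised operator $\rho_s=\id$, and put
$f_*=\sum_sf_s$. These functions are bounded and continuous. We omit $t$ and $x$
when there are no observations. Summing over $x_k$ deletes the $k$th observation,
and
\begin{equation}\label{eq:mass}
\int_0^\infty f_s(y)\,dy\le d,\qquad\int_0^\infty f_*(y)\,dy\le N .
\end{equation}
Adding a number to a vector means adding it to every coordinate.

\begin{lem}\label{lem:cut}
Let $0\le u<y$, and suppose that $t_i\le u$ for $i\le k$ and $t_i\ge u$ for $i>k$.
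Then
\[
f(t,x,y)\le w(t_{\le k},x_{\le k})\,f_*(t_{>k}-u,\,x_{>k},\,y-u).
\]
If $u=t_k$, then $f_*$ can be replaced by $f_{x_k}$.
\end{lem}
\begin{proof}
Let $\sigma_s$ be the unnormalised quantum state at time $u$ on the event that the
first $k$ observations are as given, $\omega(u)=s$ and $T>u$. Then
$\sigma_s\le\tr(\sigma_s)\id\le w(t_{\le k},x_{\le k})\id$. By
Eq.~\eqref{eq:path}, the probability of a later event is a sum of positive linear
functionals of the $\sigma_s$, which gives the bound. If $u=t_k$, only $s=x_k$
contributes.
\end{proof}

Suppose that $t_K\le1/2$ and $y\in\J$. Averaging the lemma over $u\in[1/2,3/4]$
gives
\begin{equation}\label{eq:peak}
f(t,x,y)\le4N\,w(t,x).
\end{equation}
With no observations, this shows that every model of $\chi_\delta$ has
\begin{equation}\label{eq:base}
N\ge p/(8\delta),
\end{equation}
which is the bound of Yang and Renner~\cite{YaR20} in the form needed for windows.

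For independent variables, averaging $K$ readings improves accuracy by a factor
$\sqrt K$, and summing them increases the spread by the same factor. The next
lemma says that both effects survive when the past and the future share much less
than $\log K$ information. Write $\nabla Z=(Z_2-Z_1,\dots,Z_K-Z_{K-1})$.

\begin{lem}\label{lem:entropy}
Let $K\ge2$ be a power of two, and let $Z\in\R^K$ have a bounded density with
bounded support. Put $\bar I=\frac1K\sum_{k<K}I(Z_{\le k};Z_{>k})$. For every
$\lambda\ge1$, both
\[
\Phi_1=h(Z_1\mid\nabla Z)-\frac1K\sum_kh(Z_k)
\quad\text{and}\quad
\Phi_2=\frac1Kh(Z)-h\Big(\sum_kZ_k\Big)
\]
are at most $-\frac12\log K+2\lambda\bar I+\frac3\lambda\log K$.
\end{lem}
\begin{proof}
We first make the problem cyclic. For $1\le a\le K/2$, let
$\mathcal{A}_a=\{a+1,\dots,a+K/2\}$. Let $I^\circ$ be the average over $a$ of
$I(Z_{\mathcal{A}_a};Z_{\mathcal{A}_a^c})$. By the chain rule,
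\[
I(Z_{\mathcal{A}_a};Z_{\mathcal{A}_a^c})
\le I(Z_{\le a};Z_{>a})+I(Z_{\le a+K/2};Z_{>a+K/2}),
\]
so $I^\circ\le2\bar I$. It is enough to prove, for $i=1,2$, that
\begin{equation}\label{eq:goal}
\Phi_i-\lambda I^\circ\le-\tfrac12\log K+\tfrac3\lambda\log K .
\end{equation}
The left side is invariant under cyclic shifts of the coordinates. Since
$h(Z_1\mid\nabla Z)=h(Z)-h(\nabla Z)$, it is also a positive multiple of a
functional in Theorem~\ref{thm:BL}. So we may assume that $Z$ is Gaussian with a
positive definite covariance $\Sigma$.

We may further assume that $\Sigma$ is circulant. This uses the geodesic
concavity of the Brascamp--Lieb functional~\cite{SVY18}, as follows. The matrix
geometric mean $\Sigma\#\Sigma'$ is symmetric in its arguments, commutes with
congruences, and has determinant $\sqrt{\det\Sigma\det\Sigma'}$. It also satisfies
$B(\Sigma\#\Sigma')B^\T\le(B\Sigma B^\T)\#(B\Sigma'B^\T)$~\cite{And79}. Hence
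replacing $\Sigma$ by its geometric mean with a cyclic shift of itself does not
decrease the left side of~\eqref{eq:goal}. If $\Sigma$ is invariant under the
shift by $2r$, its mean with its shift by $r$ is invariant under the shift by $r$.
Apply this for $r=K/2,K/4,\dots,1$.

Now $Z$ is stationary. Let $\sigma^2$ be its variance and
$\kappa_1,\dots,\kappa_{K-1}\in(-1,1)$ its partial autocorrelations. Consider the
error in the best linear prediction of $Z_{i+1}$ from $Z_1,\dots,Z_i$. By the
Durbin--Levinson recursion~\cite[Section~5.2]{BrD91}, it has variance
$\sigma^2\prod_{j\le i}(1-\kappa_j^2)$, and its coefficients sum to
$\prod_{j\le i}(1-\kappa_j)$. These errors are independent. With
$v_j=\operatorname{artanh}|\kappa_j|$ and $Q=\one^\T\Sigma^{-1}\one$, we obtain
\[
\sigma^2Q=\sum_{i=0}^{K-1}\prod_{j\le i}\frac{1-\kappa_j}{1+\kappa_j},
\qquad
I^\circ=\sum_{j=1}^{K-1}\min\{j,K-j\}\log\cosh v_j .
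\]
In particular, $|\log(\sigma^2Q/K)|\le2\sum_jv_j$.

The conditional variance of $Z_1$ given $\nabla Z$ is $1/Q$, so
$\Phi_1=-\frac12\log(\sigma^2Q)$. Since $\one$ is an eigenvector of $\Sigma$, the
variance of $\sum_kZ_k$ is $K^2/Q$. Together with $h(Z)\le Kh(Z_1)$, this gives
$\Phi_2\le\frac12\log(\sigma^2Q/K^2)$. In both cases
$\Phi_i\le-\frac12\log K+\sum_jv_j$. Finally, for $c\ge1$,
\[
\sup_{v\ge0}\,(v-c\log\cosh v)
=\sum_{i\ge1}\Big(\frac1{2i-1}-\frac1{2i}\Big)c^{1-2i}\le\frac1c .
\]
Take $c=\lambda\min\{j,K-j\}$ and sum over $j$. As
$\sum_j1/\min\{j,K-j\}\le3\log K$, this proves~\eqref{eq:goal}.
\end{proof}

The bound is linear in the entropies. It therefore remains true when all of them
are conditioned on a variable with finitely many values.

\subsection{Models of Nearly Optimal Size}
An arbitrary chain has no distinguished transitions whose times we could average.
We use randomly placed samples instead. The sampling scheme is itself a source of
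timing information, with accuracy about $K^{-3/2}$ for $K$ samples. We choose $K$
so that this accuracy is no better than $\delta$.

\begin{thm}\label{thm:third}
Every quantum CTMC that satisfies $\chi_\delta$ has
\[
\log d\ge\tfrac13\Lambda-C\sqrt{\Lambda\log(2+N\delta)} .
\]
\end{thm}
\begin{proof}
Put $\Delta=\log(2+N\delta)$. By increasing $C$, we may assume that
$\Delta\le\Lambda$ and that $\delta$ is small. Let $K\ge2$ be the largest power of
two with $8\|\eta'\|\,\delta K^{3/2}\le1/2$. Then $\log K=\frac23\Lambda+O(1)$.

\emph{The samples.}
Put $\ell=1/(8K)$ and $a_k=1/4+2(k-1)\ell$, and define
\[
\alpha(t)=\prod_{k=1}^K\ell^{-1/2}\eta\big((t_k-a_k)/\ell\big),
\qquad \pi(t)=\alpha(t)^2=\prod_{k=1}^K\pi_k(t_k).
\]
The density $\pi_k$ is supported in $[a_k,a_k+\ell]\subset[1/4,1/2]$, and
consecutive intervals are separated by gaps of length $\ell$. The functions
$\partial_k\alpha$ are orthogonal, because $\int\eta\eta'=0$. So for
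$|\theta|\le\delta$,
\[
\|\alpha-\alpha(\cdot-\theta)\|\le\delta\sqrt K\,\|\eta'\|/\ell\le\tfrac12 .
\]
By the Cauchy--Schwarz inequality,
$\int\min\{\pi(t),\pi(t-\theta)\}\,dt\ge1/2$.

Let $(t,x,\theta)$, with $|\theta|\le\delta$, have density proportional to
\[
\min\{\pi(t),\pi(t-\theta)\}\;f(t,x,1+\theta).
\]
This function has total mass at least $p/2$. The normalised density $\mu$
therefore satisfies
\begin{equation}\label{eq:mu}
\mu\le\tfrac2p\,\pi(t)f(t,x,1+\theta)
\quad\text{and}\quad
\mu\le\tfrac2p\,\pi(Z)f(Z+\theta,x,1+\theta),
\end{equation}
where $Z=t-\theta$. Note that $1-Z_k$ is the time from the $k$th sample to the
goal. We bound the three terms of Lemma~\ref{lem:entropy} for $Z$ given $x$.

\emph{One sample locates itself to within $d\delta$.}
Use the second bound in~\eqref{eq:mu}, discard the other samples, and apply
Lemma~\ref{lem:cut} at $u=t_k$. The density of $(Z_k,x_k,\theta)$ at
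$(z,s,\theta)$ is at most $\frac2p\pi_k(z)\,w(z+\theta,s)\,f_s(1-z)$. Thus
$\E[1/f_{x_k}(1-Z_k)]\le4\delta/p$. By~\eqref{eq:mass} and (I1) with
$a(z\mid s)=f_s(1-z)/d$,
\begin{equation}\label{eq:one}
h(Z_k\mid x)\le h(Z_k\mid x_k)\le\log(4d\delta/p).
\end{equation}

\emph{All samples together do no better than $1/N$.}
By the first bound in~\eqref{eq:mu} and by~\eqref{eq:peak}, we have
$\mu\le(8N/p)\,\pi(t)w(t,x)$. As $\nabla Z=\nabla t$, fact (I2) gives
\begin{equation}\label{eq:all}
h(Z_1\mid\nabla Z,x)\ge h(Z_1\mid t,x)=h(\theta\mid t,x)\ge-\log(8N/p).
\end{equation}

\emph{Past and future share little information.}
For $k<K$, let $z_k$ minimise $f_*(1-z)$ over the $k$th gap
$[a_k+\ell,a_{k+1}]$. By~\eqref{eq:mass}, $\sum_kf_*(1-z_k)\le N/\ell=8KN$. Apply
Lemma~\ref{lem:cut} at $u=z_k+\theta$ in the second bound of~\eqref{eq:mu}, and
integrate over $\theta$. The density of $(Z,x)$ is at most
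\[
\frac2p\,
\Big[\prod_{i\le k}\pi_i(Z_i)\int_{-\delta}^{\delta}
w(Z_{\le k}+\theta,x_{\le k})\,d\theta\Big]
\Big[\prod_{i>k}\pi_i(Z_i)\;f_*(Z_{>k}-z_k,x_{>k},1-z_k)\Big].
\]
The two brackets have masses $2\delta$ and $f_*(1-z_k)$. By the chain rule and
(I3),
\[
I(Z_{\le k};Z_{>k}\mid x)\le I(Z_{\le k},x_{\le k};Z_{>k},x_{>k})
\le\log\big(4\delta f_*(1-z_k)/p\big).
\]
Jensen's inequality over the $K-1$ gaps now gives
\begin{equation}\label{eq:info}
\frac1K\sum_{k<K}I(Z_{\le k};Z_{>k}\mid x)\le\log(64N\delta/p)\le C\Delta .
\end{equation}

Substituting~\eqref{eq:one}, \eqref{eq:all} and~\eqref{eq:info} into the bound on
$\Phi_1$ yields
\[
\log d\ge\tfrac12\log K-\log(32N\delta/p^2)-C\lambda\Delta-\tfrac3\lambda\log K .
\]
The choice $\lambda=\sqrt{\Lambda/\Delta}$ proves the theorem.
\end{proof}

\begin{exa}\label{ex3}
For $\delta=2^{-3q}$, every watchdog needs $3q-O(1)$ bits and qubits in total,
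by~\eqref{eq:base}. If it uses $3q+O(1)$, then at least $q-O(\sqrt q)$ of them are
qubits. The watchdog of Example~\ref{ex2} has $q$. \qed
\end{exa}

\subsection{Models with Few Qubits}
For small $d$ we use the bound on $\Phi_2$. It forces the classical state to
resolve time at every scale down to about $\delta^2$.

Let $\QC\models\chi_\delta$, and let $\omega$ be its path conditioned on
$T\in\J$. Let $t^*$ be uniform on $[1/16,1/8)$ and independent of $\omega$. Write
$[t]_\ell=\lfloor t/\ell\rfloor$.

\begin{lem}\label{lem:digit}
Assume $\log(2d)\le\Lambda$. Let $\ell$ and $\epsilon$ be integer powers of two
with $\delta^2/4\le\ell\le1/16$ and
$\delta\sqrt\ell/2<\epsilon\le\delta\sqrt\ell$. Then
\[
H\big([t^*]_\epsilon\ \big|\ [t^*]_\ell,\ \omega(t^*),\ \omega\big)
\le C\sqrt{\Lambda\log(2d)} .
\]
\end{lem}
\begin{proof}
Put $K=1/(4\ell)$, so that $4\le K\le\delta^{-2}$. Let $\tau_1,\dots,\tau_K$ be
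uniform on $[0,2\ell]$ and $\nu_1,\dots,\nu_K$ uniform on
$[-\epsilon/2,\epsilon/2]$, all independent of each other and of $\omega$. Put
\[
t_k=\tau_1+\dots+\tau_k\le\tfrac12,\qquad x_k=\omega(t_k),\qquad Z_k=\tau_k+\nu_k,
\]
with $t_0=0$. Lemma~\ref{lem:cut} at $u=t_k$, together with~\eqref{eq:mass} and
(I3), gives
\begin{equation}\label{eq:markov}
I(\tau_{\le k},x_{<k};\tau_{>k},x_{>k}\mid x_k)\le\log(d/p).
\end{equation}
In particular, $I(Z_{\le k};Z_{>k}\mid x)\le\log(d/p)$.

\emph{An upper bound on $h(Z\mid x)$.}
Let $j=[t_K]_\delta$, and define the subprobability
\[
a(j\mid s)=\frac1{3d}\int_{1-(j+2)\delta}^{1-(j-1)\delta}f_s(y)\,dy,
\]
where $f_s(y)=0$ for $y\le0$. By Lemma~\ref{lem:cut},
$\Pr(x_K=s\mid t_K)\le(3d/p)\,w(t_K,s)\,a(j\mid s)$. So (I1) gives
$H(j\mid x_K)\le\log(3d/p)$. Moreover, $\sum_kZ_k-j\delta$ has second moment at
most $C\delta^2$, because $K\epsilon^2\le\delta^2$. Hence
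$h(\sum_kZ_k\mid x)\le\log(Cd\delta)$. Apply the bound on $\Phi_2$ with
$\lambda=\sqrt{\Lambda/\log(2d)}$. Since $\delta/\sqrt K<4\epsilon$, we obtain
\begin{equation}\label{eq:rate}
\tfrac1Kh(Z\mid x)\le\log\epsilon+C\sqrt{\Lambda\log(2d)} .
\end{equation}

\emph{A lower bound on $h(Z\mid x)$.}
Put $Y_k=(\tau_{<k},x_k,\omega)$, which determines $x_{\le k}$.
By~\eqref{eq:markov},
\[
h(Z_k\mid Z_{<k},x)\ge h(Z_k\mid\tau_{<k},x)
\ge h(Z_k\mid\tau_{<k},x_{\le k})-\log(d/p)\ge h(Z_k\mid Y_k)-\log(d/p).
\]
Given $Z_k$ and $Y_k$, the variable $[t_k]_\epsilon$ takes at most two values. So
\[
h(Z_k\mid Y_k)-\log\epsilon=I(\tau_k;Z_k\mid Y_k)
\ge H([t_k]_\epsilon\mid Y_k)-\log2 .
\]
Summing over $k$ and comparing with~\eqref{eq:rate} gives
\begin{equation}\label{eq:steps}
\frac1K\sum_kH([t_k]_\epsilon\mid Y_k)\le C\sqrt{\Lambda\log(2d)} .
\end{equation}

\emph{Passing to $t^*$.}
For a cell $c=[i\ell,(i+1)\ell)$, let $H_c=H([t]_\epsilon\mid\omega(t),\omega)$
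with $t$ uniform on $c$. Let $c_k$ be the cell after the one containing $t_{k-1}$.
Given $\tau_{<k}$ and $\omega$, the time $t_k$ lies in $c_k$ with probability
$1/2$, and is then uniform on it. Thus
$H([t_k]_\epsilon\mid Y_k)\ge\frac12\E H_{c_k}$.

At a point $0<t\le1/8$, the densities of $t_1,\dots,t_{K-1}$ sum to
\[
\frac1{2\ell}\sum_{k=0}^{K-2}\Pr(t-2\ell\le t_k<t)
\ge\frac{\Pr(t_{K-1}\ge t)}{2\ell}\ge\frac1{4\ell},
\]
because $t_{K-1}$ is symmetric about $1/4-\ell\ge1/8$. So
$\sum_k\Pr(c_k=c)\ge1/4$ for each cell $c\subset[1/16,1/8)$. The left side
of~\eqref{eq:steps} is therefore at least $\frac\ell2\sum_cH_c$, summed over these
cells. The entropy in the statement equals $16\ell\sum_cH_c$.
\end{proof}

\begin{thm}\label{thm:few}
For every integer $r\ge1$, every quantum CTMC that satisfies $\chi_\delta$ has
\[
\log n\ge2(1-2^{-r})\Lambda-Cr\sqrt{\Lambda\log(2d)} .
\]
\end{thm}
\begin{proof}
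We may assume $\log(2d)\le\Lambda$. Let $\ell_0=1/16$, and let $\ell_{j+1}$ be the
largest power of two not exceeding $\delta\sqrt{\ell_j}$. By induction,
$\delta^2/4\le\ell_j\le1/16$ and $\ell_j\le\delta^{2(1-2^{-j})}$. The variable
$[t^*]_{\ell_0}$ is constant, and $\omega(t^*)$ takes at most $n$ values. By the
chain rule,
\[
\log\frac1{16\ell_r}=H([t^*]_{\ell_r}\mid\omega)\le\log n+
\sum_{j<r}H\big([t^*]_{\ell_{j+1}}\ \big|\ [t^*]_{\ell_j},\omega(t^*),\omega\big).
\]
Lemma~\ref{lem:digit} bounds each term of the sum.
\end{proof}

\begin{cor}\label{cor:main}
Fix $p\in(0,1)$, and let $N(\delta,d)$ be the least size of a quantum CTMC of
quantum dimension $d$ that satisfies $\chi_\delta$. Then
$N(\delta,d)=\Theta(1/\delta)$ for $\delta^{-1/3}\le d\le\delta^{-1}$. Moreover,
if $\delta\to0$ and $d=\delta^{-\gamma+o(1)}$ with $0\le\gamma\le1$, then
\begin{enumerate}
\item $N(\delta,d)=\delta^{-1+o(1)}$ if and only if $\gamma\ge1/3$;
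\item $N(\delta,d)=\delta^{-2+o(1)}$ if and only if $\gamma=0$.
\end{enumerate}
\end{cor}
\begin{proof}
Theorem~\ref{thm:upper} and Eq.~\eqref{eq:base} give the first claim. They also
place the exponent of $N(\delta,d)$ between $1$ and $\max\{1,2-3\gamma\}$. If the
exponent is $1$, Theorem~\ref{thm:third} gives $\gamma\ge1/3$. If $\gamma=0$,
Theorem~\ref{thm:few} with arbitrarily large fixed $r$ shows that it is $2$.
\end{proof}

\section{Concluding Remarks}\label{S5}
We have shown that a single bounded until formula distinguishes the classical
from the quantum part of a quantum CTMC. To leading order, a smallest model of
that formula must keep one third of its memory in qubits, and one third is enough.
The lower bounds use the model only through Lemma~\ref{lem:cut} and
Eq.~\eqref{eq:mass}. They remain valid if transitions from a state to itself,
which~\cite{XMG+25} excludes, are allowed.

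Two questions remain open. For $d=\delta^{-\gamma}$ with $0<\gamma<1/3$, we know
that the size exponent is greater than $1$ and at most $2-3\gamma$, but not
whether the upper bound is exact. For $N=O(1/\delta)$, our bounds on $d$ differ by
a factor $\exp(O(\sqrt\Lambda))$. Lemma~\ref{lem:cut} holds pointwise at every
cut, while our proof uses only an average of mutual informations, so there may be
room to remove this factor.

\end{document}
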